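# Sharp Condition Number Thresholds for the Convergence and Stopping of Stochastic Gradient Descent on Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gradient-based stopping criterion for Stochastic Gradient Descent (SGD) needs the gradient to become small at the iterations where it is evaluated. Patel's analysis of Bottou-Curtis-Nocedal (BCN) functions asserts this for matrix-valued learning rates whose condition numbers may grow polynomially. We show that the assertion fails even for convex functions, and we find the growth that convex functions tolerate.

Let the dimension be $p\ge2$, and allow any symmetric learning rates with eigenvalues in $[a_k/\kappa_k,a_k]$, where $a_k\asymp k^{-\alpha}$, $1/2<\alpha<1$, and $\kappa_k\asymp(\log k)^\gamma$ is nondecreasing. On convex BCN functions, almost sure convergence of the gradient to zero is guaranteed if and only if $\gamma\le2+4/p$. Patel's stopping criteria, with his conditions on their samples and evaluated at iterations $2,4,8,\dots$, are guaranteed to be triggered if and only if $\gamma\le4+4/p$. For exact gradients and fixed eigenvalue bounds, we also determine the logarithm of the worst-case iteration count, up to factors depending on $p$.

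## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^p}F(x),\qquad F(x)=\mathbb E[f(x,X)],$$
and the SGD iteration
$$\beta_{k+1}=\beta_k-M_k\dot f(\beta_k,X_{k+1}),\tag{1}$$
where the $X_k$ are independent copies of $X$, a dot denotes a gradient in $x$, and the $M_k$ are symmetric positive definite matrices.

Patel [9] proposed two stopping criteria for (1), each of which tests the gradient at selected iterations $T_1<T_2<\cdots$. Their analysis rests on the claim that $\dot F(\beta_k)\to0$ almost surely, under conditions on the extreme eigenvalues of $M_k$. The choice of $\{T_m\}$ is posed there as an open question.

For bounded condition numbers, the convergence claim follows from Bertsekas and Tsitsiklis [2]. Growing condition numbers allow the iterates to move almost parallel to a level set. We determine how much of this motion convexity can absorb. For convex BCN functions in dimension $p\ge2$, we prove the following.

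1. Given Robbins-Monro bounds on the eigenvalues with a nondecreasing ratio $\kappa_k$, a single series decides whether convergence is guaranteed (Theorem 1). For an upper eigenvalue bound of order $k^{-\alpha}$, $1/2<\alpha<1$, and $\kappa_k\asymp(\log k)^\gamma$, the condition is $\gamma\le2+4/p$.
2. For the latter bounds and regularly spaced evaluations with $\log T_m\asymp m^\rho$, stopping is guaranteed exactly when $\gamma\le2+4/p+2/\rho$ (Theorem 2). Thus stopping can be guaranteed where convergence is not.
3. For exact gradients, eigenvalues in $[1/\kappa,1]$, unit smoothness constant and unit initial distance, the worst-case number of iterations to reach a small optimality gap $\epsilon$ is
$$\exp\Theta_p\Big(\log(1/\epsilon)+\big[\sqrt\kappa\log(1/\epsilon)\big]^{p/(p+2)}\Big)$$
(Theorem 3). At fixed accuracy, this is superpolynomial in $\kappa$ even in the plane.

The positive parts of Theorems 1 and 2 allow noise and adaptively chosen matrices. The counterexamples use exact gradients, deterministic matrices tailored to the objective, and an unbounded set of minimizers.

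In §2, we list notation. In §3, we discuss earlier work and the obstacle to convergence. In §4, we state our conditions. Convergence, stopping and iteration complexity occupy §5, §6 and §7, and §8 concludes.

## 2 Nomenclature

*Numerical analysis*

- $\|\cdot\|$, $\langle\cdot,\cdot\rangle$: the Euclidean norm and inner product. Also, $t_+=\max(t,0)$.
- $F_*$: the infimum of $F$.
- $q=p/(p+2)$. Thus $1/q=1+2/p$ and $q/(1-q)=p/2$.
- $c_p$: a positive constant depending only on $p$, which may change between occurrences.
- $\lesssim$, $\gtrsim$, $\asymp$: comparison up to constant factors, for all large indices.

*Probability and the iteration*

- $\mathcal F_k=\sigma(X_1,\dots,X_k)$. The starting point $\beta_0$ is deterministic.
- $g_k=\dot F(\beta_k)$ and $D_k=\langle g_k,M_kg_k\rangle$.
- $e_k=M_k(g_k-\dot f(\beta_k,X_{k+1}))$, so that $\beta_{k+1}=\beta_k-M_kg_k+e_k$.

*Learning rates*

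- $a_k$, $b_k$: upper and lower bounds on the eigenvalues of $M_k$.
- $\kappa_k=a_k/b_k$ and $\omega_k=\kappa_k^{-1/2}$.
- $A_k=1+\sum_{i<k}a_i$ and $k_j=\min\{k:A_k\ge2^j\}$.

## 3 Challenges of Growing Condition Numbers

### 3.1 Existing Guarantees

Three lines of work are closest to ours.

1. For bounded condition numbers, gradient convergence holds without convexity [2]. See also [13] for variable metric stochastic approximation with uniformly bounded scaling matrices.
2. Variable metric Fejér arguments [5] handle convex functions with unbounded level sets. They require the metrics to be monotone up to summable errors, which eigenvalue bounds do not imply.
3. The analysis in [9] allows unbounded condition numbers. It assumes that the $M_k$ are symmetric positive definite (P1), $\sum\lambda_{\max}(M_k)^2<\infty$ (P2), $\sum\lambda_{\min}(M_k)=\infty$ (P3), and $\lambda_{\max}(M_k)^2/\lambda_{\min}(M_k)\to0$ (P4). It is extended in [10, 11].

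The third argument has a gap. Put $Y_k=\|g_{k+1}\|\mathbf 1[\|g_k\|\le\delta]$. The proof of Theorem 2 in [9] shows that, for each $\epsilon>0$, almost surely $Y_k\ge\delta+\epsilon$ only finitely often. It infers that $Y_k>\delta$ only finitely often. This overlooks infinitely many crossings of $\delta$ with overshoots tending to zero.

Our Corollary 1 gives convex counterexamples to Theorem 2 and Corollary 1 of [9], and to Theorems 2(1) and 3(3) of [10]. All of these numbers refer to the arXiv versions. Theorem 1 of [9], which gives $\liminf\|g_k\|=0$, is unaffected.

### 3.2 The Role of the Dimension

It is classical that a convex function with unbounded level sets can have small gradients far above its infimum [1]. What we need is a sharp estimate of how small these gradients can be across many scales.

Informally, suppose that the gradient along a level set has norm $2^{-j}/\eta_j$ at distance $2^j$. Crossing that scale with condition number $\kappa$ lowers the objective by at least a multiple of $\kappa^{-1/2}/\eta_j$. We show that convexity forces $\sum\eta_j^{p/2}<\infty$, and that every sufficiently regular sequence with this property can be realized. All three theorems come from these two facts.

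## 4 Conditions on the Objective and the Learning Rates

Following [4, 9], we call $F$ a BCN function if it satisfies the following condition.

> **(BCN)** $F_*>-\infty$; $\dot F$ is $C$-Lipschitz for some $C>0$; and there are $C_1,C_2\ge0$ such that, for all $x$,
> $$\mathbb E\dot f(x,X)=\dot F(x),\qquad\mathbb E\|\dot f(x,X)-\dot F(x)\|^2\le C_1+C_2\|\dot F(x)\|^2.$$

Exact gradients correspond to $C_1=C_2=0$. A gradient step with step size $1/C$ gives the standard bound
$$\|\dot F(x)\|^2\le2C(F(x)-F_*).\tag{2}$$

In §5 and §6, we fix deterministic sequences satisfying the next condition.

> **(E)** $0<b_k\le a_k\le1$, $\sum a_k^2<\infty$, $\sum b_k=\infty$, and $\kappa_k$ is nondecreasing.

The bound $a_k\le1$ is a normalization, since $F$ can be rescaled.

**Definition 1.** Learning rates are *admissible* if each $M_k$ is symmetric, $\mathcal F_k$-measurable, and has its eigenvalues in $[b_k,a_k]$.

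Admissible rates satisfy P1–P3. They also satisfy P4 if $a_k\kappa_k\to0$.

Since $2^j\le A_{k_j}<2^j+1$, the $k_j$ are strictly increasing. For $j\ge1$, the sum of $a_k/A_k$ over $k_j\le k<k_{j+1}$ lies in $[1/4,2]$. As $\omega_k$ is nonincreasing,
$$\sum_k\frac{a_k}{A_k}\,\omega_k^q<\infty\quad\Longleftrightarrow\quad\sum_j\omega_{k_j}^q<\infty.\tag{3}$$

## 5 Strong Global Convergence

We proceed in two steps. First, we bound from below the descent needed to travel far on a convex function. Second, we build a function on which the iterates can travel far, and return, at a matching cost. Theorem 1 combines the two.

The first step thickens a convex set by a ball and packs caps, an idea from the approximation of convex bodies [6]. The second uses the paraboloid lifting of computational geometry [7]. It is also related to the counterexample built from nested convex sets in [3].

### 5.1 The Cost of Escape

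We begin with standard pathwise facts.

**Lemma 1.** *For a BCN function and admissible learning rates, almost surely $F(\beta_k)$ converges to a finite limit, $\sum D_k<\infty$, $\sum e_k$ converges, and $\beta_{k+1}-\beta_k\to0$.*

*Proof.* Let $U_k=F(\beta_k)-F_*$. Smoothness, (BCN) and (2) give
$$\mathbb E[U_{k+1}\mid\mathcal F_k]\le\big(1+C^2(1+C_2)a_k^2\big)U_k-D_k+\tfrac12CC_1a_k^2.$$
The Robbins-Siegmund theorem [12] concerns nonnegative adapted sequences with $\mathbb E[U_{k+1}\mid\mathcal F_k]\le(1+u_k)U_k-D_k+v_k$ and $\sum(u_k+v_k)<\infty$. It states that almost surely $U_k$ has a finite limit and $\sum D_k<\infty$.

By (2), $g_k$ is then almost surely bounded. Hence $\sum\mathbb E[\|e_k\|^2\mid\mathcal F_k]<\infty$, and the martingale $\sum e_k$ converges almost surely. Finally, $a_k\to0$ gives $M_kg_k\to0$. ∎

The next lemma is the geometric restriction imposed by convexity.

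**Lemma 2.** *Let $F$ be convex and differentiable, let $o\in\mathbb R^p$, and put $\Delta(x)=F(x)-F(o)$. For $j$ in a finite set of integers, let $x_j$ satisfy $2^{j-1}<\|x_j-o\|\le2^j$. Suppose that $0<\Delta(x_i)\le2\Delta(x_j)$ whenever $i\ge j$. Then*
$$\sum_j\left(\frac{\Delta(x_j)}{2^j\|\dot F(x_j)\|}\right)^{p/2}\le c_p.$$

*Proof.* Take $o=0$. By convexity, $\langle\dot F(x_j),x_j\rangle\ge\Delta(x_j)>0$. Put
$$n_j=\dot F(x_j)/\|\dot F(x_j)\|,\qquad u_j=2^{-j}x_j,\qquad h_j=\langle n_j,u_j\rangle\in(0,1].$$
It suffices to bound $\sum h_j^{p/2}$. For $i\ge j+2$,
$$\langle\dot F(x_j),x_i-x_j\rangle\le\Delta(x_i)-\Delta(x_j)\le\Delta(x_j)\le\langle\dot F(x_j),x_j\rangle,$$
so $\langle n_j,u_i\rangle\le2^{1+j-i}h_j\le h_j/2$.

Define
$$Q_j=\{z:\|z\|\le1,\ \langle n_j,z\rangle>1-h_j/4\},\qquad E_j=\{tu_j+z:\ 3/4\le t\le1,\ z\in Q_j\}.$$
The functional $\langle n_j,\cdot\rangle$ exceeds $1+h_j/2$ on $E_j$, and is at most $1+h_j/2$ on $E_i$ for $i\ge j+2$. Thus the sets $E_j$ with indices of one parity are disjoint. They all lie in the ball of radius 2, so their volumes sum to at most $c_p$.

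The cap $Q_j$ has height $h_j/4$ and base radius at least $\sqrt{h_j}/2$, so its volume is at least $c_ph_j^{(p+1)/2}$. It lies within $\sqrt{h_j/2}$ of $n_j$, so its diameter is less than $2\sqrt{h_j}$. The segment $[3u_j/4,u_j]$ has length at least $1/8$. Therefore $E_j$ contains at least $1/(16\sqrt{h_j})$ disjoint translates of $Q_j$, and has volume at least $c_ph_j^{p/2}$. ∎

We now apply this along a finite stretch of a trajectory. The statement is deterministic and does not use the two series conditions in (E).

**Proposition 1.** *Let $F$ be convex and differentiable, let $o\in\mathbb R^p$ and $r>0$, and put $\Delta_k=F(\beta_k)-F(o)$. Suppose that the learning rates are admissible and that, for some $s\le t$:*

1. *$0<\Delta_l\le2\Delta_k$ for $s\le k\le l<t$;*
2. *$\|\beta_s-o\|\le r$, and $\|\beta_{k+1}-\beta_k\|\le r$ and $\|\sum_{i=k}^{l}e_i\|\le r$ for $s\le k\le l<t$.*

*Let $\mathcal J$ be the set of integers $j$ with $8r\le2^j<\max_{s\le k\le t}\|\beta_k-o\|$. Let $l_j$ be the first $k\ge s$ with $\|\beta_k-o\|>2^j$. Then*
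$$\sum_{j\in\mathcal J}\omega_{l_j}^q\le c_p\left(\sum_{k=s}^{t-1}\frac{D_k}{\Delta_k}\right)^q.$$

*Proof.* For $j\in\mathcal J$, let $I_j$ be the longest run of indices in $[s,t)$ that ends at $l_j-1$ and on which $\|\beta_k-o\|>2^{j-1}$. By the second hypothesis, this run is nonempty and its first iterate is within $2^{j-1}+r$ of $o$. Hence
$$\sum_{k\in I_j}\|M_kg_k\|\ge2^{j-1}-2r\ge2^{j-2}.$$
If $i>j$, all indices in $I_i$ are at least $l_j$. So the runs are disjoint and occur in increasing order.

From $D_k\ge b_k\|g_k\|^2$ and $D_k\ge\|M_kg_k\|^2/a_k$, we obtain $D_k\ge\omega_k\|g_k\|\|M_kg_k\|$. With $h_j=\max_{k\in I_j}\Delta_k/(2^j\|g_k\|)$, it follows that
$$\sum_{k\in I_j}\frac{D_k}{\Delta_k}\ge\frac{\omega_{l_j}}{4h_j}.$$
Lemma 2, applied to iterates attaining these maxima, gives $\sum h_j^{p/2}\le c_p$. The result follows from Hölder's inequality,
$$\sum\omega_{l_j}^q\le\Big(\sum\omega_{l_j}/h_j\Big)^q\Big(\sum h_j^{p/2}\Big)^{1-q}.\qquad∎$$

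### 5.2 A Function on Which Escape Is Cheap

**Definition 2.** A *$V$-profile* is a sequence with $\eta_0=1$, $\eta_j/\sqrt2\le\eta_{j+1}\le\eta_j$ and $\sum\eta_j^{p/2}\le V<\infty$.

Given a profile, put
$$G_j=2^{-j}/\eta_j,\qquad\ell_j=4^j\eta_j.$$
Then
$$\tfrac12\le G_{j+1}/G_j\le\tfrac1{\sqrt2},\qquad\ell_j\ge2^j,\qquad G_j^2\ell_j=1/\eta_j.\tag{4}$$
Partition $[0,\infty)$ into consecutive intervals $\Lambda_0,\Lambda_1,\dots$, closed on the left, of lengths $\ell_0,\ell_1,\dots$.

We first find half-spaces, each of which contains two consecutive vectors of a sequence and excludes all later ones.

**Lemma 3.** *For every $V$-profile there are $u_j,n_j\in\mathbb R^p$, with norms bounded in terms of $p$ and $V$, such that*
$$\langle n_j,u_i\rangle\ge\eta_j/8\quad(i=j,j+1),\qquad\langle n_j,u_i\rangle\le0\quad(i\ge j+2).$$

*Proof.* Let $d=p-2$. We divide the indices into consecutive layers and assign a point $v_i\in[0,1]^d$ to each index.

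A layer beginning at index $j$ has mesh $\delta\in\{1,\frac12,\frac14,\dots\}$, determined by $\delta^2/4<\eta_j\le\delta^2$. It has $(1+1/\delta)^d$ indices. Its points enumerate the grid $\{0,\delta,\dots,1\}^d$, moving between grid neighbors, and beginning and ending at corners of the cube. Such an enumeration exists from any corner: use induction on $d$, reversing the order on successive slices. Each layer begins at the corner where the preceding one ended. If $d=0$, each layer has one index.

Let $\zeta_i$ be the sum of the squared meshes of all layers before the one containing $i$. We claim that $\zeta_i$ is bounded. Meshes are nonincreasing and tend to zero. If a layer of mesh $\delta$ is followed by another of the same mesh, all its indices satisfy $\eta_i>\delta^2/4$. It therefore contributes at least $\delta^{-d}(\delta/2)^p=2^{-p}\delta^2$ to $\sum\eta_i^{p/2}$. At most one layer of each mesh is not of this kind. Hence $\zeta_i\le2^pV+4/3$.

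Let $\bar v_j=(v_j+v_{j+1})/2$, and let $\delta$ be the mesh of the layer containing $j+1$. Define
$$u_i=(1,\ v_i,\ \|v_i\|^2+\zeta_i),\qquad n_j=(\zeta_{j+1}+\delta^2/2-\|\bar v_j\|^2,\ 2\bar v_j,\ -1).$$
These vectors are bounded as required, and
$$\langle n_j,u_i\rangle=\zeta_{j+1}-\zeta_i+\delta^2/2-\|v_i-\bar v_j\|^2.$$

For $i=j,j+1$, we have $\zeta_i\le\zeta_{j+1}$ and $\|v_i-\bar v_j\|\le\delta/2$. The inner product is then at least $\delta^2/4\ge\eta_{j+1}/4\ge\eta_j/8$.

Now let $i\ge j+2$. If $i$ is in a later layer than $j+1$, then $\zeta_i\ge\zeta_{j+1}+\delta^2$. If it is in the same layer, then $v_i$ is a grid point other than $v_j$ and $v_{j+1}$, so $\|v_i-\bar v_j\|\ge\delta$. In both cases the inner product is negative. ∎

The objective is a sum of squared hinge losses built from these half-spaces.

**Lemma 4.** *For every $V$-profile there is a convex $F\ge0$, positively homogeneous of degree two and with $\frac12$-Lipschitz gradient, together with a curve $z:[0,\infty)\to\{F=\frac12\}$ and a constant $c=c(p,V)\ge1$, such that*
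$$\|z(\tau)\|\le c2^j,\qquad\|\dot F(z(\tau))\|\le cG_j,\qquad\|z(\tau)-z(\tau')\|\le cG_j|\tau-\tau'|$$
*whenever $\tau\in\Lambda_j$, $\tau'\ge0$ and $|\tau-\tau'|\le1$.*

*Proof.* Implied constants in this proof depend only on $p$ and $V$. Put $w_j=8\mu G_jn_j$ and $y_j=2^ju_j/\mu$. By (4), we can choose $\mu=\mu(p,V)>0$ so that $\sum\|w_j\|^2\le1/2$. Define
$$F(x)=\frac12\sum_{j\ge0}\langle w_j,x\rangle_+^2,\qquad\phi(x)=\sqrt{2F(x)}.$$
Both functions are convex, and $\dot F(x)=\sum\langle w_j,x\rangle_+w_j$ is $\frac12$-Lipschitz.

Let $y$ lie on the segment $[y_j,y_{j+1}]$. By Lemma 3, $\phi(y)\ge\langle w_j,y\rangle\ge1$, and $\langle w_i,y\rangle\le0$ for $i\le j-2$. Thus $z=y/\phi(y)$ satisfies $F(z)=1/2$ and $\|z\|=O(2^j)$. By Cauchy-Schwarz and (4),
$$\|\dot F(z)\|\le\phi(z)\Big(\sum_{i\ge\max(j-1,0)}\|w_i\|^2\Big)^{1/2}=O(G_j).$$

Along the segment, $1/\phi$ takes values in $(0,1]$. By convexity of $\phi$, it is first nondecreasing and then nonincreasing, so its total variation is at most 2. The arc traced by $y/\phi(y)$ therefore has length at most
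$$\|y_{j+1}-y_j\|+2\max(\|y_j\|,\|y_{j+1}\|)=O(2^j).$$
Parametrize this arc over $\Lambda_j$ at constant speed, which is $O(2^j/\ell_j)=O(G_j)$. The arcs join continuously. Since every $\ell_j\ge1$ and neighboring $G_j$ are comparable, the last estimate follows. ∎

Fix this $F$, $z$ and $c$, and put $B=5c^2$. A single step of (1) can move in either direction along the curve, at the price of a small contraction toward the origin.

**Lemma 5.** *Let $0<b\le a\le1$ and $\omega=\sqrt{b/a}$. Suppose that $\tau\in\Lambda_j$, $\tau'\ge0$, $|\tau-\tau'|\le a\omega$ and $B\omega\le\eta_j$. Then $\sigma=BbG_j^2$ is at most $1/5$, and there is a symmetric $M$ with eigenvalues in $[b,a]$ such that*
$$\lambda z(\tau)-M\dot F(\lambda z(\tau))=(1-\sigma)\lambda z(\tau')\qquad\text{for all }\lambda>0.$$

*Proof.* First, $\sigma\le B\omega^2/\eta_j^2\le1/B\le1/5$. By homogeneity, we may take $\lambda=1$. Write $z=z(\tau)$, $z'=z(\tau')$, $g=\dot F(z)$ and
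$$d=z-(1-\sigma)z'=\sigma z+(1-\sigma)(z-z').$$
Homogeneity gives $\langle g,z\rangle=2F(z)=1$. Convexity and $F(z)=F(z')$ give $\langle g,z-z'\rangle\ge0$. Hence $\langle g,d\rangle\ge\sigma$.

By Lemma 4, $\|z-z'\|\le ca\omega G_j$ and $\sigma\|z\|\le ca\omega G_j\cdot B\omega/\eta_j\le ca\omega G_j$. Therefore
$$\|d\|^2/a+b\|g\|^2\le5c^2bG_j^2=\sigma\le\langle g,d\rangle.$$
This implies $\|d\|^2+ab\|g\|^2\le(a+b)\langle g,d\rangle$. Equivalently, $v=d-\frac{a+b}2g$ satisfies $\|v\|\le\frac{a-b}2\|g\|$.

If $v=0$, take $M=\frac{a+b}2I$. Otherwise, let $R$ be a reflection, or the identity, that sends $g/\|g\|$ to $v/\|v\|$. Then
$$M=\frac{a+b}2I+\frac{\|v\|}{\|g\|}R$$
is symmetric, has eigenvalues in $[b,a]$, and satisfies $Mg=d$. ∎

We now send the iterates out along the curve and bring them back at prescribed times.

**Proposition 2.** *Let $T_1<T_2<\cdots$ be deterministic positive integers, and put*
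$$\Omega_k=\omega_k+\sum_{m:\,T_m>k}\omega_{T_m}.$$
*Suppose that $\sum_j\Omega_{k_j}^q<\infty$. Then there are a convex BCN function with exact gradients and minimum value $0$, a starting point, and deterministic admissible learning rates, such that*
$$\inf_kF(\beta_k)>0,\qquad\inf_m\|g_{T_m}\|>0,\qquad\liminf_k\|\beta_k\|<\infty=\limsup_k\|\beta_k\|.\tag{5}$$

*Proof.* *The profile.* The sequence $\Omega_k$ is nonincreasing. Set $\eta_0=1$ and
$$\eta_j=\max\big\{\eta_{j-1}/\sqrt2,\ \min(1,\Omega_{k_j})^{1-q}\big\}.$$
This sequence is nonincreasing, and $\eta_j^{p/2}\le2^{-p/4}\eta_{j-1}^{p/2}+\Omega_{k_j}^q$. Summing shows that it is a $V$-profile for some $V$. Also, $\Omega_{k_j}/\eta_j\le\Omega_{k_j}^q$ for large $j$, so
$$\sum_j\Omega_{k_j}/\eta_j<\infty.\tag{6}$$
Take $F$, $z$ and $B$ for this profile. Since $\omega_k\to0$, there is $m_0$ such that $\omega_k\le B^{-2}$ for all $k\ge K:=T_{m_0}$.

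*The trajectory.* Let $H_k=\sum_{i<k}a_i\omega_i$. For $m\ge m_0$ and $T_m\le k\le T_{m+1}$, define
$$\tau_k=\min(H_k-H_{T_m},\ H_{T_{m+1}}-H_k).$$
Then $\tau_{T_m}=0$ and $|\tau_{k+1}-\tau_k|\le a_k\omega_k$.

If $\tau_k\in\Lambda_j$, then $A_k-1\ge\tau_k\ge2^j-1$ by (4), so $k\ge k_j$. Since $1-q\le1/2$, this gives
$$\eta_j\ge\omega_k^{1-q}\ge\omega_k^{1/2}\ge B\omega_k.$$
Lemma 5 therefore applies at every $k\ge K$. Starting from $\beta_K=z(0)$, it supplies admissible matrices for which
$$\beta_k=\lambda_kz(\tau_k),\qquad\lambda_K=1,\qquad\lambda_{k+1}=(1-\sigma_k)\lambda_k,$$
where $\sigma_k=B\omega_kG_j^2(H_{k+1}-H_k)$ when $\tau_k\in\Lambda_j$.

*The total contraction.* Fix $j$ and $m$, and consider the indices $T_m\le k<T_{m+1}$ with $\tau_k\in\Lambda_j$. There are none unless $T_{m+1}>k_j$. Their values $H_k$ lie in two intervals of length $\ell_j$, so their increments $H_{k+1}-H_k$ sum to at most $2(\ell_j+1)\le4\ell_j$. By (4), their $\sigma_k$ sum to at most
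$$4B\,\omega_{\max(T_m,k_j)}/\eta_j.$$
At most one $m$ has $T_m\le k_j<T_{m+1}$. Summing over $m$ and $j$, and using (6),
$$\sum_{k\ge K}\sigma_k\le4B\sum_j\Omega_{k_j}/\eta_j<\infty.$$
Thus $\lambda_k$ decreases to some $\lambda_\infty>0$. For $k\ge K$, we have $F(\beta_k)\ge\lambda_\infty^2/2$. For $m\ge m_0$, we have $\beta_{T_m}=\lambda_{T_m}z(0)$ and $\|g_{T_m}\|\ge\lambda_\infty\|\dot F(z(0))\|>0$.

*The initial steps.* For $k<K$, take $M_k=b_kI$. The map $x\mapsto x-b_k\dot F(x)$ is onto by the contraction mapping theorem, so we can solve backward from $\beta_K$ to obtain $\beta_0$. None of these earlier iterates is stationary, since the run would then remain there. Their gradient norms and objective values are therefore positive.

Finally, $\|g_k\|\|\beta_k\|\ge2F(\beta_k)$. If the iterates were bounded, $\|g_k\|$ would be bounded away from zero. Then $\sum D_k\ge\sum b_k\|g_k\|^2=\infty$, contrary to Lemma 1. ∎

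### 5.3 The Exact Condition

**Theorem 1.** *Let $p\ge2$, assume (E), and put*
$$\mathcal S=\sum_k\frac{a_k}{A_k}\,\kappa_k^{-p/(2p+4)}.$$

1. *If $\mathcal S=\infty$, then $F(\beta_k)\to F_*$ and $\dot F(\beta_k)\to0$ almost surely, for every convex BCN function, starting point and admissible sequence of learning rates. The infimum need not be attained.*
2. *If $\mathcal S<\infty$, then there are a convex BCN function with exact gradients and minimum value $0$, a starting point, deterministic admissible learning rates, and deterministic times $T_1<T_2<\cdots$ for which (5) holds.*

*Proof.* For the first part, fix an outcome on which Lemma 1 holds, and suppose that $\lim F(\beta_k)>F_*$. Choose $o$ with $\Gamma=\lim F(\beta_k)-F(o)>0$. Choose $s$ so that $\Delta_k\in[2\Gamma/3,4\Gamma/3]$ for $k\ge s$. By Lemma 1, there is a single $r$ for which the hypotheses of Proposition 1 hold for every $t$.

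Let $l_j\le\infty$ be the exit times defined there. For $s\le k<l_j$, convexity gives $\|g_k\|\ge2^{-j}\Delta_k$. Since $\sum b_k\|g_k\|^2\le\sum D_k<\infty$,
$$\sum_{s\le k<l_j}b_k=O(4^j).\tag{7}$$
In particular, every $l_j$ is finite. Letting $t\to\infty$ in Proposition 1 gives $\sum_{j\ge0}\omega_{l_j}^q<\infty$.

For large $j$, either $\omega_{k_{5j}}<2^{-j}$ or $l_j\le k_{5j}$. Otherwise, $b_k=a_k\omega_k^2$ would make the left side of (7) at least $4^{-j}(2^{5j}-A_s)$, which is not $O(4^j)$. Consequently,
$$\omega_{k_{5j}}^q\le2^{-jq}+\omega_{l_j}^q$$
for large $j$. Monotonicity gives $\sum_j\omega_{k_j}^q<\infty$, which contradicts $\mathcal S=\infty$ by (3). Hence $F(\beta_k)\to F_*$, and (2) gives $g_k\to0$.

For the second part, $\omega_{k_j}^q$ is nonincreasing and summable by (3), so $j\omega_{k_j}^q\to0$. Choose $1\le j_1<j_2<\cdots$ with $j_m\omega_{k_{j_m}}^q\le2^{-m}$, and set $T_m=k_{j_m}$. Since $t\mapsto t^q$ is subadditive,
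$$\sum_j\Omega_{k_j}^q\le\sum_j\omega_{k_j}^q+\sum_mj_m\omega_{T_m}^q<\infty.$$
Proposition 2 applies. ∎

**Corollary 1.** *Let $p\ge2$ and assume (E), with*
$$a_k\asymp k^{-\alpha},\qquad\tfrac12<\alpha<1,\qquad\kappa_k\asymp(\log k)^\gamma,\qquad\gamma\ge0.\tag{8}$$
*The first alternative of Theorem 1 holds if $\gamma\le2+4/p$, and the second holds otherwise. In both cases, all admissible rates satisfy P1–P4.*

*Proof.* Here $a_k/A_k\asymp1/k$, so $\mathcal S=\infty$ exactly when $\gamma q/2\le1$. Also, $a_k\kappa_k\to0$. ∎

**Remark 1.** If $a_k\asymp1/k$, then $a_k/A_k\asymp1/(k\log k)$. The same threshold for $\gamma$ then applies to $\kappa_k\asymp(\log\log k)^\gamma$.

## 6 Stopping Criteria

We first reduce the triggering of the estimated criteria to the behavior of $g_{T_m}$. We then find the threshold for a given schedule of evaluations.

### 6.1 The Estimated Criteria

The following criteria are those of [9]. Fix $\epsilon>0$, $\bar\delta\in(0,1)$, and finite stopping times $T_1<T_2<\cdots$. The sample sizes $N_m\ge1$ and vote thresholds $\delta_m\in(0,\bar\delta)$ are $\mathcal F_{T_m}$-measurable. The samples $Z_{im}$ are copies of $X$, independent of one another and of the run.

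> **(SC-1)** Stop at the first $T_m$ with $\big\|N_m^{-1}\sum_{i=1}^{N_m}\dot f(\beta_{T_m},Z_{im})\big\|\le\epsilon$.

> **(SC-2)** Stop at the first $T_m$ with $N_m^{-1}\sum_{i=1}^{N_m}\mathbf 1\big[\|\dot f(\beta_{T_m},Z_{im})\|\le\epsilon\big]\ge\delta_m$.

Each criterion needs a condition on its samples.

> **(S)** For SC-1, $\liminf N_m>C_1/\epsilon^2$ almost surely. For SC-2, $\mathbb P[\|\dot f(x_n,X)\|>\epsilon]\to0$ along every sequence with $\dot F(x_n)\to0$.

The first condition is the one in [9]. The second covers both of the scenarios in which SC-2 is analyzed there, including $C_1=0$. The next lemma is essentially the triggering argument of [9].

**Lemma 6.** *Under (BCN) and (S), each criterion is triggered almost surely on the event $\liminf_m\|g_{T_m}\|=0$. With exact gradients, neither is ever triggered if $\epsilon<\inf_m\|g_{T_m}\|$.*

*Proof.* Condition on the whole run, which makes the evaluations independent. By Markov's inequality, the probabilities that evaluation $m$ does not trigger SC-1 and SC-2 are at most, respectively,
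$$\frac{C_1+C_2\|g_{T_m}\|^2}{N_m\epsilon^2}+\frac{\|g_{T_m}\|^2}{\epsilon^2}\qquad\text{and}\qquad\frac{\mathbb P[\|\dot f(x,X)\|>\epsilon]\big|_{x=\beta_{T_m}}}{1-\bar\delta}.$$
Along a subsequence with $g_{T_m}\to0$, the relevant bound has limit superior less than one. By independence, some evaluation triggers the criterion almost surely.

With exact gradients, every sampled gradient equals $g_{T_m}$, which gives the second statement. ∎

By Theorem 1 and Lemma 6, under (E) and (S), the criteria are guaranteed to stop on convex BCN functions for *every* schedule exactly when $\mathcal S=\infty$. A particular schedule can tolerate larger condition numbers, because the iterates must pay for a new excursion between successive evaluations.

### 6.2 The Threshold for a Given Schedule

**Theorem 2.** *Let $p\ge2$, and assume (E) and (8). Let $T_1<T_2<\cdots$ be deterministic positive integers with $\log T_m\asymp m^\rho$ for some $\rho>0$, and with $T_{m+1}\ge(1+1/m)T_m$ for large $m$.*

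1. *If $\gamma\le2+4/p+2/\rho$, then $\liminf_m\|g_{T_m}\|=0$ almost surely, for every convex BCN function, starting point and admissible sequence of learning rates. Under (S), each criterion is triggered almost surely.*
2. *If $\gamma>2+4/p+2/\rho$, then there are a convex BCN function with exact gradients, a starting point, deterministic admissible learning rates and an $\epsilon>0$ for which neither criterion is ever triggered, whatever the sample sizes and vote thresholds.*

*In particular, the threshold for $T_m=2^m$ is $\gamma=4+4/p$.*

*Proof.* For the first part, fix an outcome on which Lemma 1 holds, and suppose that $\|g_{T_m}\|\ge\nu>0$ for all large $m$. Implied constants may depend on this outcome, but not on $m$. Set
$$o_m=\beta_{T_m}-\frac\nu C\frac{g_{T_m}}{\|g_{T_m}\|},\qquad\Gamma=\frac{\nu^2}{2C}.$$
Smoothness gives $F(o_m)\le F(\beta_{T_m})-\Gamma$.

For large $m$, the values $F(\beta_k)$ with $k\ge T_m$ are within $\Gamma/3$ of one another. Thus $\Delta_k=F(\beta_k)-F(o_m)$ satisfies $\Delta_k\ge2\Gamma/3$ and $\Delta_l\le2\Delta_k$ for $k,l\ge T_m$. Proposition 1 applies with $o=o_m$, $s=T_m$ and $t=T_{m+1}$. By Lemma 1 and $\|\beta_{T_m}-o_m\|=\nu/C$, we can take $r$ independent of $m$.

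Let $R_m=\max_{T_m\le k\le T_{m+1}}\|\beta_k-o_m\|$. On this stretch, convexity gives $\|g_k\|\ge2\Gamma/(3R_m)$. Since $\sum b_k\|g_k\|^2<\infty$,
$$R_m^2\gtrsim\sum_{T_m\le k<T_{m+1}}b_k\gtrsim\frac{T_m^{1-\alpha}}{m(\log T_m)^\gamma}.$$
Hence $\log R_m\gtrsim m^\rho$, and the set $\mathcal J$ in Proposition 1 has $|\mathcal J|\gtrsim m^\rho$. That proposition now gives
$$\sum_{T_m\le k<T_{m+1}}D_k\gtrsim\omega_{T_{m+1}}|\mathcal J|^{1/q}\gtrsim m^{\rho(1+2/p-\gamma/2)}.$$
The last exponent is at least $-1$. Summing over $m$ contradicts $\sum D_k<\infty$. Lemma 6 completes the first part.

For the second part, note that $\rho\gamma/2>1$, that $\omega_{T_m}\asymp m^{-\rho\gamma/2}$, and that $T_m>k$ implies $m\gtrsim(\log k)^{1/\rho}$. Therefore $\Omega_k\lesssim(\log k)^{1/\rho-\gamma/2}$. Since $\log k_j\asymp j$,
$$\Omega_{k_j}^q\lesssim j^{-q(\gamma/2-1/\rho)}.$$
This is summable because $\gamma/2-1/\rho>1+2/p=1/q$. Apply Proposition 2 and Lemma 6. ∎

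## 7 Iteration Complexity

The same geometry governs finite runs. Consider (1) with exact gradients and symmetric matrices whose eigenvalues lie in $[1/\kappa,1]$. Let $F$ be convex with 1-Lipschitz gradient and a minimizer within distance 1 of $\beta_0$. Define $N_p(\kappa,\epsilon)$ as the supremum, over all such functions and runs, of the first $k$ with $F(\beta_k)-F_*\le\epsilon$.

For a matrix that does not change with $k$, a change of variables and the classical bound for gradient descent [8] give $O(\kappa/\epsilon)$ iterations. Changing matrices can require far more.

**Theorem 3.** *For each $p\ge2$ there are positive constants $\epsilon_p,c_p',c_p''$ such that, for all $\kappa\ge1$ and $0<\epsilon\le\epsilon_p$, with $L=\log(1/\epsilon)$,*
$$c_p'\big[L+(\sqrt\kappa L)^{p/(p+2)}\big]\le\log N_p(\kappa,\epsilon)\le c_p''\big[L+(\sqrt\kappa L)^{p/(p+2)}\big].$$

*Proof.* Write $\omega=\kappa^{-1/2}$, and take $\epsilon_p\le1/64$.

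*Upper bound.* Let $o$ be a minimizer within distance 1 of $\beta_0$, and suppose that $\Delta_n=F(\beta_n)-F_*>\epsilon$. Smoothness gives $\Delta_0\le1/2$ and $\Delta_k-\Delta_{k+1}\ge D_k/2$. Hence
$$\sum_{k<n}D_k/\Delta_k\le2\log(\Delta_0/\Delta_n)\le2L.$$
By (2), all steps have length at most 1. Proposition 1 with $r=1$ shows that $R=\max_{k\le n}\|\beta_k-o\|$ satisfies
$$\log_2R\le3+c_p(L/\omega)^q.$$
Also, $\Delta_k-\Delta_{k+1}\ge\|g_k\|^2/(2\kappa)\ge\Delta_k^2/(2\kappa R^2)$. So $1/\Delta_k$ increases by at least $1/(2\kappa R^2)$ at each step, and $n\le2\kappa R^2/\epsilon$. Taking logarithms and using $\log\kappa\le(2/q)\kappa^{q/2}$ gives the bound.

*First lower bound.* We use the standard Huber example. Let $F(x)=x_1^2/2$ for $|x_1|\le4\epsilon$, and $F(x)=4\epsilon|x_1|-8\epsilon^2$ otherwise. Start at $(1,0,\dots,0)$ and take $M_k=I$. For $k\le1/(8\epsilon)$, the first coordinate is at least $1/2$, so $F(\beta_k)>\epsilon$. Thus $\log N_p\ge L-\log8\ge L/2$.

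*Second lower bound.* For an integer $J\ge1$, define
$$\eta_j=\max(2^{-j/2},J^{-2/p})\quad(j\le J),\qquad\eta_j=2^{-(j-J)/2}\eta_J\quad(j>J).$$
This is a $9$-profile for every $J$. The constants $c$ and $B$ of §5.2 therefore depend only on $p$. Choose
$$J=\left\lfloor\left(\frac L{32B\omega}\right)^q\right\rfloor.$$
If $J<L$, then $(L/\omega)^q\le c_pL$ and the first lower bound suffices.

Suppose that $J\ge L$. Then
$$B\omega J^{2/p}=B\omega J^{1/q}/J\le L/(32J)\le1,$$
so $B\omega\le\eta_j$ for all $j\le J$. For $k\le2^J$, the parameter $\tau_k=k\omega$ lies in $\Lambda_0\cup\dots\cup\Lambda_J$.

Start at $\beta_0=z(0)/c$, which is within distance 1 of the minimizer $0$. Lemma 5, with $a=1$ and $b=1/\kappa$, produces a run $\beta_k=\lambda_kz(\tau_k)$ with $\lambda_{k+1}=(1-\sigma_k)\lambda_k$. At most $2\ell_j/\omega$ of the parameters lie in $\Lambda_j$, so
$$\sum_{k<2^J}\sigma_k\le2B\omega\sum_{j\le J}\frac1{\eta_j}\le4B\omega J^{1/q}\le\frac L8.$$
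Since $1-\sigma_k\ge e^{-2\sigma_k}$, for all $k\le2^J$ we have
$$F(\beta_k)=\frac{\lambda_k^2}2\ge\frac{e^{-L/2}}{2c^2}=\frac{\sqrt\epsilon}{2c^2}.$$
This exceeds $\epsilon$ if we also take $\epsilon_p<1/(4c^4)$. Hence $N_p>2^J$. Since $J\ge L$ and $J\ge c_p(L/\omega)^q$, the proof is complete. ∎

## 8 Conclusion

For convex BCN functions in dimension $p\ge2$, we characterized the eigenvalue bounds satisfying (E) that guarantee strong convergence of SGD. For the rates in (8), the condition numbers may grow like $(\log k)^{2+4/p}$ and like no higher power of $\log k$. Stopping at doubling times tolerates exactly two more powers. Several questions remain.

1. Theorem 2 is sharp for the rates and schedules it covers. What is the exact condition for an arbitrary schedule and arbitrary bounds satisfying (E)?
2. The counterexamples choose the eigenvectors of $M_k$ freely. Do the thresholds increase for diagonal learning rates?
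3. The counterexamples have no noise. Do the same thresholds hold for deterministic learning rates when the noise is required to be nondegenerate?
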